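# Estimating the coefficients of an integer-valued Gibbs distribution with one chain of representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris and Kolmogorov showed that the coefficients of an integer-valued Gibbs distribution can be estimated with a nearly optimal number of samples. Their proof finds a set of representative temperatures and then estimates the partition function at these temperatures by two further algorithms, each with its own schedule.

We give a short, self-contained proof of their main theorem. If consecutive representatives serve a common index, then the representatives already form a cooling schedule of bounded relative variance, so no other schedule is needed. The resulting bound is slightly better than the original and does not depend on the range $n$ of the Hamiltonian. The same argument gives their upper bounds for log-concave coefficients and for partition ratios.

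## 1 Introduction

Let $c_0,\dots,c_n$ be unknown non-negative numbers, not all zero. They define a partition function and a family of Gibbs distributions on $\mathcal H=\{0,\dots,n\}$:

$$Z(\beta)=\sum_{k\in\mathcal H}c_ke^{\beta k},\qquad \mu_\beta(k)=\frac{c_ke^{\beta k}}{Z(\beta)}.$$

An oracle returns an independent sample from $\mu_\beta$ for any requested $\beta$ in $I=[\beta_{\min},\beta_{\max}]$. The *cost* of an algorithm is its expected number of oracle calls. We put

$$q=\max\Big\{2,\ \log\frac{Z(\beta_{\max})}{Z(\beta_{\min})}\Big\},\qquad \Delta(k)=\max_{\beta\in I}\mu_\beta(k).$$

The algorithm is not told $q$. Throughout, $n\ge2$ and $\varepsilon,\gamma\in(0,\frac12)$. We call $\hat y$ an *$\varepsilon$-estimate* of $y$ if both are positive and $|\log(\hat y/y)|\le\varepsilon$.

**Related work.** The closest work is the paper of Harris and Kolmogorov [1] whose theorem we reprove. Its sequel [2] also treats real-valued Hamiltonians. For integer ones, its bounds of order $n^2$ still rest on the schedules of [1, Section 7], there called covering schedules.

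The single ratio $Z(\beta_{\max})/Z(\beta_{\min})$ has received more attention. Štefankovič, Vempala and Vigoda [3] constructed cooling schedules of length roughly $\sqrt q$. Huber [4] introduced the paired product estimator, which Kolmogorov [5] used to reach cost $O(q\log n/\varepsilon^2)$. Arunachalam et al. [6] combined that estimator with short schedules. Recent papers [7, 8] give simple parallel algorithms of cost $O(q\log n/\varepsilon^2)$ when an upper bound on $q$ is supplied. These algorithms do not estimate coefficients or give bounds of order $n^2$.

### 1.1 Our contribution

In the problem $P_{\rm coef}^{\mu_*,\mathcal K}$ of [1], the input includes $\mathcal K\subseteq\mathcal H$ and $\mu_*\in(0,1)$. Write $\mathcal K^*=\{k\in\mathcal K:\Delta(k)\ge\mu_*\}$. The output is a vector $\hat c\ge0$ such that:

1. $\hat c_k>0$ for every $k\in\mathcal K^*$;
2. $\hat c_k/\hat c_\ell$ is an $\varepsilon$-estimate of $c_k/c_\ell$ whenever $\hat c_k,\hat c_\ell>0$.

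Let $h=1+\max\mathcal K-\min\mathcal K$. We assume $h\ge2$, since otherwise there is no ratio to estimate. Define

$$r=\min\{\sqrt{q\log h},\,q,\,|\mathcal K|\},\qquad L_h=\min\Big\{\frac{q\log h\,\log\frac1\gamma}{\varepsilon^2},\ \frac{h^2\log\frac1\gamma}{\varepsilon^2}+h\log q\Big\}.$$

**Theorem 1.** *The problem $P_{\rm coef}^{\mu_*,\mathcal K}$ can be solved with probability at least $1-\gamma$ at cost*

$$O\Big(\frac{r\log\frac{|\mathcal K|}\gamma}{\varepsilon^2\mu_*}+L_h\Big).$$

This contains the main theorem of [1] (Theorem 1 there). With the dependence on $\gamma$ written out, that theorem gives

$$O\Big(\log n+\frac{r\log\frac{|\mathcal K|}\gamma}{\varepsilon^2\mu_*}+\min\Big\{\frac{q\log h\,\log\frac r\gamma}{\varepsilon^2},\ \frac{h^2\Gamma_h\log\frac r\gamma}{\varepsilon^2}+h\log q\Big\}\Big).$$

Here $\Gamma_h=\Theta(\log h)$ in general, and $\Gamma_h=\Theta(1)$ in the *log-concave setting*, where $c_k^2\ge c_{k-1}c_{k+1}$ and the support of $c$ is an interval. Theorem 1 removes the term $\log n$, the factor $\Gamma_h$, and the $r$ inside the logarithms.

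With small additions, the proof also yields the next two results. They contain Theorems 2 and 6 of [1], respectively.

**Theorem 2.** *In the log-concave setting, $P_{\rm coef}^{\mu_*,\mathcal K}$ can be solved with probability at least $1-\gamma$ at cost $O\big((h+1/\mu_*)\,\varepsilon^{-2}\log\frac{|\mathcal K|}\gamma+L_h\big)$.*

**Theorem 3.** *Let $\mathcal B\subseteq I$ be finite and non-empty. With probability at least $1-\gamma$, one can obtain $\varepsilon$-estimates of $Z(\alpha)/Z(\beta_{\min})$ for all $\alpha\in\mathcal B$ at cost $O\big(|\mathcal B|\,\varepsilon^{-2}\log\frac{|\mathcal B|}\gamma+L_n\big)$.*

We do not revisit the lower bounds of [1].

### 1.2 Algorithm overview

For an integer $k\ge0$, put $g_k(\beta)=Z(\beta)e^{-\beta k}$. We say that $\beta\in I$ *represents* $k$ if

$$g_k(\beta)\le30\,g_k(\alpha)\qquad\text{for all }\alpha\in I.$$

For $k\in\mathcal H$ we have $\mu_\beta(k)=c_k/g_k(\beta)$, so this condition gives $\mu_\beta(k)\ge\Delta(k)/30$. The condition also makes sense when $c_k=0$. Two parameters are *linked* if they represent a common integer. The simplification comes from the following observation.

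**Lemma 4.** *If $\alpha$ and $\beta$ are linked, then $Z(\alpha)Z(\beta)\le900\,Z\big(\frac{\alpha+\beta}2\big)^2$.*

*Proof.* If both represent $k$, then $g_k(\alpha)g_k(\beta)\le900\,g_k\big(\frac{\alpha+\beta}2\big)^2$. Multiply by $e^{(\alpha+\beta)k}$. ∎

This inequality says exactly that the paired product estimator for $Z(\beta)/Z(\alpha)$ uses variables of bounded relative variance. The schedules of [1] also pass between parameters through a shared index. They measure the frequency of that index, however, and much work goes into making it large. In Lemma 4 the shared index need never be sampled.

We therefore sweep once through the range of $\mathcal K$ and choose representatives so that each is linked to the next. This takes $t=O(\min\{h,q,\sqrt{q\log h}\})$ steps. A telescoping product then costs $O(t^2/\varepsilon^2)$, which accounts for both branches of the minimum in Theorem 1.

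A second saving is that a representative of $k$ only has to be located to precision $1/k$. On a grid of that spacing, it lies within $O(q)$ steps of $\beta_{\max}$, whatever $n$ is.

Together these observations remove four parts of [1]:

- the construction of covering schedules (Section 7);
- the cooling schedule imported from [5] (Appendix D);
- the dovetailing of two ratio algorithms (Section 6);
- the two layers of rejection sampling that replace $n$ by $h$ (Section 3.2).

We keep the outer algorithm of [1]. Our sweep, and the arguments for its coverage and its length, are adapted from `FindRepresentatives` in [1, Section 5]. All of these steps are proved below.

### 1.3 Miscellaneous formulas and definitions

We abbreviate $\mu_\beta([x,y))$ to $\mu_\beta[x,y)$, and similarly for other intervals. For all real $\alpha,\beta$,

$$\frac{g_k(\alpha)}{g_k(\beta)}=\sum_{\ell\in\mathcal H}\mu_\beta(\ell)\,e^{(\alpha-\beta)(\ell-k)}.\tag{1}$$

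Keeping only the terms on one side of $k$, or using $\ell\ge0$, we get

$$\frac{g_k(\alpha)}{g_k(\beta)}\ge\begin{cases}\mu_\beta[0,k]&\text{if }\alpha\le\beta,\\ \max\{\mu_\beta[k,\infty),\ e^{-(\alpha-\beta)k}\}&\text{if }\alpha\ge\beta.\end{cases}\tag{2}$$

The function $Z=g_0$ is non-decreasing. So is $\beta\mapsto\mu_\beta[k,\infty)$, because in $g_k(\beta)=\sum_\ell c_\ell e^{\beta(\ell-k)}$ the terms with $\ell\ge k$ are non-decreasing and the others are non-increasing.

We use $|\log(1+s)|\le2|s|$ for $|s|\le\frac12$. The only outside results needed are three textbook inequalities. In the first two, $\hat p\sim\frac1N\mathrm{Binom}(N,p)$.

- **Hoeffding.** For $s>0$, each of the events $\hat p\ge p+s$ and $\hat p\le p-s$ has probability at most $e^{-2Ns^2}$.
- **Chernoff.** If $\bar p\ge p$ and $0<\eta\le1$, then $\mathbb P[|\hat p-p|>\eta\bar p]\le2e^{-N\eta^2\bar p/3}$.
- **Kolmogorov–Doob.** If $M_1,\dots,M_t$ is a martingale of mean $1$ and $\eta>0$, then $\mathbb P[\max_i|M_i-1|>\eta]\le\mathrm{Var}(M_t)/\eta^2$.

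## 2 Main data structures and subroutines

This section specifies three subroutines. Sections 4–6 implement them.

**Search.** Suppose we can toss coins $0,1,2,\dots$ with unknown head probabilities $p_0\ge p_1\ge\cdots$. Add a dummy coin with $p_{-1}=1$. An index $j\ge0$ is *balanced* if $p_j\le0.2$ and $p_{j-1}\ge0.1$.

**Theorem 5.** *Let $\delta\in(0,\frac12)$, and suppose that $p_J\le0.15$ for some unknown $J$. Then $\mathtt{Search}(p,\delta)$ makes $O(\log\frac{J+2}\delta)$ tosses in expectation. It returns a balanced index with probability at least $1-\delta$.*

**FindChain.** Let $a<b$ be elements of $\mathcal H$, and put $h=b-a+1$. A *chain* consists of integers

$$b+1=x_0>x_1>\dots>x_t=a$$

and parameters $\beta_1,\dots,\beta_t\in I$. Its *blocks* $B_i=\{x_i,\dots,x_{i-1}-1\}$ partition $\{a,\dots,b\}$, so $t\le h$. The chain is *proper* if each $\beta_i$ represents every integer in the closed interval $[x_i,x_{i-1}]$. In a proper chain, $\beta_i$ and $\beta_{i+1}$ are linked through $x_i$.

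**Theorem 6.** *Let $\rho=\min\{h,q,\sqrt{q\log h}\}$. The procedure $\mathtt{FindChain}(a,b,\gamma)$ returns a chain, and the following hold.*

*(a) Its cost is $O(\rho\log\frac{qh}\gamma)$, and $\mathbb E[t^2]=O(\rho^2)$.*

*(b) On an event of probability at least $1-\gamma$, the chain is proper.*

*(c) In the log-concave setting, on the same event, $\mu_{\beta_i}(k)\ge\frac1{50|B_i|}$ for all $1<i<t$ and $k\in B_i$.*

Part (c) is used only for Theorem 2.

**EstimateRatios.** This routine accepts any sequence of parameters in $I$.

**Theorem 7.** *$\mathtt{EstimateRatios}(\beta_1,\dots,\beta_t;\varepsilon,\gamma)$ draws $O(t^2\varepsilon^{-2}\log\frac1\gamma)$ samples and returns $\hat Q_1,\dots,\hat Q_t$. If consecutive parameters are linked, then with probability at least $1-\gamma$ every $\hat Q_i$ is an $\varepsilon$-estimate of $Z(\beta_i)/Z(\beta_1)$.*

## 3 Solving $P_{\rm coef}^{\mu_*,\mathcal K}$

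The algorithm estimates the factors in the identity

$$\frac{c_k}{Z(\beta_1)}=\frac{Z(\beta_i)}{Z(\beta_1)}\,e^{-\beta_ik}\,\mu_{\beta_i}(k).\tag{3}$$

> **Algorithm 1.** Solving $P_{\rm coef}^{\mu_*,\mathcal K}$.
>
> 1. Compute a chain with $\mathtt{FindChain}(\min\mathcal K,\max\mathcal K,\gamma/3)$.
> 2. Set $\hat Q\leftarrow\mathtt{EstimateRatios}(\beta_1,\dots,\beta_t;\varepsilon/4,\gamma/3)$.
> 3. For each block $B_i$ that meets $\mathcal K$, put $\theta_i=\mu_*/30$. Let $\hat\mu_i$ be the empirical distribution of $\big\lceil\frac{768}{\varepsilon^2\theta_i}\log\frac{6|\mathcal K|}\gamma\big\rceil$ fresh samples from $\mu_{\beta_i}$.
> 4. For each $i$ and each $k\in\mathcal K\cap B_i$ with $\hat\mu_i(k)\ge\theta_i/2$, set $\hat c_k=\hat Q_ie^{-\beta_ik}\hat\mu_i(k)$. Set all other $\hat c_k$ to zero.

*Proof of Theorem 1.* **Correctness.** Condition on the chain. By the Chernoff bound and a union bound, with probability at least $1-\gamma/3$,

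$$|\hat\mu_i(k)-\mu_{\beta_i}(k)|\le\tfrac\varepsilon{16}\max\{\mu_{\beta_i}(k),\theta_i\}\qquad\text{for all }i\text{ and }k\in\mathcal K\cap B_i.\tag{4}$$

So with probability at least $1-\gamma$, the chain is proper, line 2 succeeds, and (4) holds. Assume this. Fix $k\in\mathcal K\cap B_i$, and write $p=\mu_{\beta_i}(k)$ and $\hat p=\hat\mu_i(k)$. By (4), $p\ge\theta_i$ implies $\hat p\ge p/2$.

If $k\in\mathcal K^*$, then $p\ge\Delta(k)/30\ge\theta_i$. Hence $\hat p\ge\theta_i/2$ and $\hat c_k>0$.

If $\hat c_k>0$, then $\theta_i\le2\hat p$, and therefore $\max\{p,\theta_i\}\le2\hat p$. Now (4) gives $|p/\hat p-1|\le\varepsilon/8$, so $\hat p$ is an $\varepsilon/4$-estimate of $p$. By (3), $\hat c_k$ is an $\varepsilon/2$-estimate of $c_k/Z(\beta_1)$. The ratio of two non-zero outputs thus has the required accuracy.

**Cost.** Lines 1 and 2 cost

$$O\big(\rho\log(qh)+\rho^2\varepsilon^{-2}\log\tfrac1\gamma\big).$$

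This is $O(L_h)$, because $\rho^2\le\min\{q\log h,h^2\}$ and

$$\rho\log(qh)\le h\log q+h^2,\qquad \rho\log(qh)\le\sqrt{q\log h}\,\log q+q\log h=O(q\log h).$$

The expected number of blocks treated in line 3 is at most $\min\{\mathbb E[t],|\mathcal K|\}=O(r)$. Each takes $O\big(\frac1{\varepsilon^2\mu_*}\log\frac{|\mathcal K|}\gamma\big)$ samples. ∎

### 3.1 The log-concave setting

*Proof of Theorem 2.* Run Algorithm 1 with $\theta_i=\frac1{50|B_i|}$ for $1<i<t$, leaving $\theta_1=\theta_t=\mu_*/30$. The correctness argument needs only that $\mu_{\beta_i}(k)\ge\theta_i$ for $k\in\mathcal K^*\cap B_i$. Theorem 6(c) supplies this for the new thresholds. Since $\sum_i1/\theta_i\le50h+60/\mu_*$, line 3 has the stated cost. ∎

### 3.2 Partition ratios

*Proof of Theorem 3.* Call $\mathtt{FindChain}(0,n,\gamma/3)$, and add $\beta_0=\beta_{\max}$ and $\beta_{t+1}=\beta_{\min}$. These minimize $g_{n+1}$ and $g_0$ on $I$, respectively. If the chain is proper, then $\beta_i$ and $\beta_{i+1}$ both represent $x_i$ for every $0\le i\le t$.

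Each $\alpha\in\mathcal B$ lies between some $\beta_i$ and $\beta_{i+1}$. Since $g_{x_i}$ is convex, $\alpha$ then also represents $x_i$, so it is linked to $\beta_i$.

Call $\mathtt{EstimateRatios}(\beta_{t+1},\dots,\beta_0;\frac\varepsilon2,\frac\gamma3)$ once, and call $\mathtt{EstimateRatios}(\beta_i,\alpha;\frac\varepsilon2,\frac\gamma{3|\mathcal B|})$ for each $\alpha$. Output the product of the estimates of $Z(\beta_i)/Z(\beta_{\min})$ and $Z(\alpha)/Z(\beta_i)$. As above, the chain and the first call cost $O(L_n)$. Each remaining call costs $O(\varepsilon^{-2}\log\frac{|\mathcal B|}\gamma)$. ∎

## 4 The Search subroutine

Theorem 5 is an unbounded form of the noisy binary search of Karp and Kleinberg [9]; see [10] for sharp bounds on a finite range. Querying a weighted median is a standard method for such problems. Initial weights of order $j^{-2}$ are used for unbounded ranges in [11]. Since constants do not matter here, a weighted-majority count [12] is enough for the analysis.

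> **Algorithm 2.** $\mathtt{Search}(p,\delta)$.
>
> Give each $j\ge0$ the weight $w_j=\frac1{(j+1)(j+2)}$. In round $T=1,2,\dots$ do the following.
>
> 1. Let $j=j_T$ be the least index such that $w_0+\dots+w_j$ is at least half of the total weight.
> 2. Toss coins $j$ and $j-1$, each $4000$ times, to get frequencies $\hat p_j$ and $\hat p_{j-1}$.
> 3. If $\hat p_j>0.175$, halve $w_0,\dots,w_j$. Otherwise, if $\hat p_{j-1}<0.125$, halve $w_j,w_{j+1},\dots$.
> 4. If $T\ge T_0:=200\log\frac{201}\delta$ and at most $T/3$ rounds so far have changed the weights, return a median of $j_1,\dots,j_T$, chosen among these indices.

*Proof of Theorem 5.* For the analysis, let the rounds continue forever. Call a round *faulty* if one of its two frequencies is wrong by more than $0.025$. Given the past, this has probability at most $4e^{-5}<1/20$. The number $F_T$ of faulty rounds among the first $T$ is therefore stochastically dominated by $\mathrm{Binom}(T,1/20)$. Hoeffding's inequality gives

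$$\mathbb P[F_T>T/10]\le e^{-T/200}.\tag{5}$$

**Correctness.** By (5), with probability at least $1-201e^{-T_0/200}=1-\delta$ we have $F_T\le T/10$ for all $T\ge T_0$. A non-faulty round that leaves the weights unchanged has a balanced index. So at termination, at least $T-T/3-T/10>T/2$ of the indices $j_1,\dots,j_T$ are balanced. The balanced indices form an interval, and hence the median is balanced.

**Cost.** Let $j^*\le J$ be the least index with $p_{j^*}\le0.15$. In a non-faulty round, the first case of line 3 implies $j<j^*$, and the second implies $j>j^*$. Thus only faulty rounds can halve $w_{j^*}$.

The total weight starts at $1$, and each change multiplies it by at most $3/4$. If $R_T$ of the first $T$ rounds change the weights, then

$$(J+2)^{-2}\,2^{-F_T}\le(3/4)^{R_T},\qquad\text{so}\qquad R_T\le7\log(J+2)+2.5F_T.$$

Let $T\ge\max\{T_0,84\log(J+2)\}$. Then $F_T\le T/10$ implies $R_T\le T/3$. By (5), the algorithm continues beyond round $T$ with probability at most $e^{-T/200}$. The expected number of rounds is therefore $O(T_0+\log(J+2))$. ∎

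## 5 Proof of Theorem 6: Procedure FindChain

Each iteration makes two searches. The first lowers $\beta$ until the mass at or above the current index is small. The second finds a low quantile of $\mu_\beta$, which becomes the next index.

> **Algorithm 3.** $\mathtt{FindChain}(a,b,\gamma)$.
>
> Put $x_0=b+1$ and $\delta=\gamma/(2h^3)$. For $i=1,2,\dots$ do the following, with $x=x_{i-1}$.
>
> 1. For $j\ge0$, let $\alpha_j=\max\{\beta_{\min},\beta_{\max}-j/x\}$. Let $p_j=\mu_{\alpha_j}[x,\infty)$ if $\alpha_j>\beta_{\min}$, and $p_j=0$ otherwise. Set $j\leftarrow\mathtt{Search}(p,\delta)$ and $\beta_i=\alpha_j$.
> 2. If $\beta_i=\beta_{\min}$, set $x_i=a$ and return the chain with $t=i$.
> 3. For $j\ge0$, let $y_j=\max\{a,x-1-j\}$. Let $p'_j=\mu_{\beta_i}[0,y_j)$ if $y_j>a$, and $p'_j=0$ otherwise. Set $j'\leftarrow\mathtt{Search}(p',\delta)$ and $x_i=y_{j'}$.
> 4. If $x_i=a$, return the chain with $t=i$.

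Both sequences $p$ and $p'$ are non-increasing and eventually zero, and each toss needs at most one sample. The $x_i$ strictly decrease, so the output is always a chain.

Call the run *good* if every search returns a balanced index. There are at most $2h$ searches, so the run is good with probability at least $1-\gamma/h^2$. This is the event in parts (b) and (c).

A good run has the following properties for every $i$.

- **(C1)** Either $\beta_i=\beta_{\max}$, or some $\beta'\in[\beta_i,\beta_i+1/x_{i-1}]$ has $\mu_{\beta'}[x_{i-1},\infty)\ge0.1$.
- **(C2)** Either $\beta_i=\beta_{\min}$, or $\mu_{\beta_i}[0,x_i]\ge0.1$.
- **(C3)** If $i<t$, then $\mu_{\beta_i}[0,x_i)\le0.2$ and $\mu_{\beta_i}[x_{i-1},\infty)\le0.2$. In particular, $\mu_{\beta_i}(B_i)\ge0.6$.

For (C1), either $j=0$ or we can take $\beta'=\alpha_{j-1}$. For (C2), suppose $\beta_i>\beta_{\min}$. If $j'=0$, then $\mu_{\beta_i}[0,x_i]=1-p_j\ge0.8$. If $j'\ge1$, then $\mu_{\beta_i}[0,x_i]\ge p'_{j'-1}\ge0.1$. In (C3), the two probabilities are $p'_{j'}$ and $p_j$.

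**Proposition 8.** *A good run returns a proper chain.*

*Proof.* Fix an integer $k\in[x_i,x_{i-1}]$ and a parameter $\alpha\in I$ other than $\beta_i$. Each bound below comes from (2).

If $\alpha<\beta_i$, then (C2) gives $g_k(\alpha)\ge0.1\,g_k(\beta_i)$.

If $\alpha>\beta_i$, take $\beta'$ from (C1). When $\alpha\le\beta'$ we have $(\alpha-\beta_i)k\le1$, so $g_k(\alpha)\ge g_k(\beta_i)/e$. When $\alpha>\beta'$ we have $g_k(\alpha)\ge0.1\,g_k(\beta')\ge g_k(\beta_i)/(10e)$.

Since $10e<30$, the parameter $\beta_i$ represents $k$. ∎

**Proposition 9.** *In a good run, $\beta_1>\dots>\beta_{t-1}$ and $t-2\le\min\{q,\sqrt{2q\log h}\}$.*

*Proof.* We may assume $t\ge3$. For $1\le i\le t-2$, put $d=\beta_i-\beta_{i+1}$ and $q_i=\log\frac{Z(\beta_i)}{Z(\beta_{i+1})}$. Then

$$\mu_{\beta_i}(k)=e^{dk-q_i}\mu_{\beta_{i+1}}(k).$$

By (C3), the block $B_i$ has mass at least $0.6$ under $\mu_{\beta_i}$ and at most $0.2$ under $\mu_{\beta_{i+1}}$. For $B_{i+1}$ the roles are reversed. Since $3>e$, there are $u\in B_i$ and $v\in B_{i+1}$ with

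$$du-q_i\ge1,\qquad dv-q_i\le-1.$$

Here $a+1\le x_{i+1}\le v<u<x_{i-1}$. Subtracting gives $d>1/(u-v)>0$. Hence $q_i\ge1+dv\ge u/(u-v)$. It follows that

$$q_i\ge1\qquad\text{and}\qquad\frac1{q_i}\le1-\frac vu\le\log\frac uv\le\log\frac{x_{i-1}}{x_{i+1}}.$$

Summing over $1\le i\le t-2$ and telescoping, we get

$$\sum_iq_i\le q,\qquad\sum_i\frac1{q_i}\le2\log\frac{b+1}{a+1}\le2\log h.$$

Thus $t-2\le q$, and the Cauchy–Schwarz inequality gives $(t-2)^2\le2q\log h$. ∎

*Proof of Theorem 6(a) and (b).* Part (b) follows from Proposition 8. A good run has $t=O(\rho)$ by Proposition 9. The other runs contribute at most $h^2\cdot\gamma/h^2<1$ to $\mathbb E[t^2]$. So $\mathbb E[t^2]=O(\rho^2)$.

To bound the cost, consider any iteration of any run. If $\alpha_j>\beta_{\min}$, then (1) with $k=0$ gives

$$e^q\ge\frac{Z(\beta_{\max})}{Z(\alpha_j)}=\sum_\ell\mu_{\alpha_j}(\ell)e^{j\ell/x}\ge e^jp_j.$$

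Hence $p_j\le e^{q-j}$ for all $j$. As $e^{-2}<0.15$, Theorem 5 applies in line 1 with $J=\lceil q\rceil+2$. In line 3 it applies with $J=h$. So each iteration costs $O(\log\frac{qh}\gamma)$, conditionally on all earlier ones. The total cost is $O(\mathbb E[t]\log\frac{qh}\gamma)=O(\rho\log\frac{qh}\gamma)$. ∎

*Proof of Theorem 6(c).* Set $c_\ell=0$ outside $\mathcal H$. For $u\le k$ and $j\ge0$, log-concavity gives $c_uc_{k+j}\le c_kc_{u+j}$. The same inequality holds with $\mu_\beta$ in place of $c$. Summing over $j$, and arguing symmetrically for $k\le u$, we obtain

$$\mu_\beta(k)\ge\mu_\beta(u)\,\mu_\beta[k,\infty)\quad(u\le k),\qquad \mu_\beta(k)\ge\mu_\beta(u)\,\mu_\beta[0,k]\quad(k\le u).\tag{6}$$

Consider a good run, and let $1<i<t$ and $k\in B_i$. Then $\beta_{\min}<\beta_i<\beta_{i-1}\le\beta_{\max}$, so the second alternatives of (C1) and (C2) hold. By (C3), some $u\in B_i$ has $\mu_{\beta_i}(u)\ge0.6/|B_i|$.

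If $k\le u$, then (6) and (C2) give $\mu_{\beta_i}(k)\ge0.1\,\mu_{\beta_i}(u)$. If $k>u$, then (6) and (C1) give

$$\frac{\mu_{\beta_i}(k)}{\mu_{\beta_i}(u)}=e^{-(\beta'-\beta_i)(k-u)}\,\frac{\mu_{\beta'}(k)}{\mu_{\beta'}(u)}\ge\frac1{10e}.$$

In both cases $\mu_{\beta_i}(k)\ge\frac{0.6}{30|B_i|}=\frac1{50|B_i|}$. ∎

## 6 Proof of Theorem 7: Procedure EstimateRatios

We use Huber's paired product estimator [4] with the product variance calculation of Dyer and Frieze [13]. A simultaneous guarantee for all partial products also appears in [2, Theorem 6].

> **Algorithm 4.** $\mathtt{EstimateRatios}(\beta_1,\dots,\beta_t;\varepsilon,\gamma)$.
>
> Put $N=\lceil256\cdot900\,t/\varepsilon^2\rceil$ and $m_i=(\beta_i+\beta_{i+1})/2$. All samples are drawn independently.
>
> 1. For each $i<t$, let $U_i$ be the average of $e^{(m_i-\beta_i)X}$ over $N$ samples $X\sim\mu_{\beta_i}$. Let $V_i$ be the average of $e^{(m_i-\beta_{i+1})Y}$ over $N$ samples $Y\sim\mu_{\beta_{i+1}}$.
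> 2. For each $i\le t$, record $\prod_{j<i}U_j/V_j$.
> 3. Perform lines 1–2 a total of $s$ times, where $s$ is the least odd integer with $s\ge8\log\frac1\gamma$. Return as $\hat Q_i$ the median of the values recorded for $i$.

*Proof of Theorem 7.* The algorithm draws at most $2stN=O(t^2\varepsilon^{-2}\log\frac1\gamma)$ samples.

For $X\sim\mu_\beta$ we have $\mathbb E[e^{\lambda X}]=Z(\beta+\lambda)/Z(\beta)$. Therefore

$$\mathbb E[U_i]=\frac{Z(m_i)}{Z(\beta_i)},\qquad\mathbb E[V_i]=\frac{Z(m_i)}{Z(\beta_{i+1})},\qquad\prod_{j<i}\frac{\mathbb E[U_j]}{\mathbb E[V_j]}=\frac{Z(\beta_i)}{Z(\beta_1)}.$$

Let $W$ be a single term of the average $U_i$ or $V_i$. The same formula and Lemma 4 give

$$\frac{\mathbb E[W^2]}{\mathbb E[W]^2}=\frac{Z(\beta_i)Z(\beta_{i+1})}{Z(m_i)^2}\le900.$$

The products $M_i=\prod_{j<i}U_j/\mathbb E[U_j]$ form a martingale of mean $1$. By independence,

$$\mathrm{Var}(M_t)\le(1+900/N)^t-1\le e^{\varepsilon^2/256}-1\le\varepsilon^2/128.$$

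By the Kolmogorov–Doob inequality, with probability at least $7/8$ we have $|M_i-1|\le\varepsilon/4$, and hence $|\log M_i|\le\varepsilon/2$, for all $i$. The same holds with $V$ in place of $U$.

So with probability at least $3/4$, one repetition records $\varepsilon$-estimates of all $t$ ratios. By Hoeffding's inequality, more than half of the repetitions do so with probability at least $1-e^{-s/8}\ge1-\gamma$. In that case every median is an $\varepsilon$-estimate. ∎
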